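\documentclass[11pt, a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hi}{H^\infty}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\den}{\operatorname{den}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Minimal internal models over Banach algebras]{Minimal internal models over Banach algebras of stable transfer functions: a sharp lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laakkonen and Quadrat showed that a signal generator with a weakly coprime factorization has a minimal internal model, and they parametrized the robustly regulating controllers in that case. Over $\Hi$ this covers every generator. We determine how far $\Hi$ can be shrunk. Among the complex Banach algebras of holomorphic functions on the disc that contain the stable rational functions, there is a smallest one over which every generator has a minimal internal model. It consists of the bounded holomorphic functions that are continuous at almost every boundary point. On a polydisc of dimension at least two, no Banach algebra of this kind has the property. Both results rest on a general theorem: if a commutative complex Banach algebra is an integrally closed domain, then its norm is equivalent to the spectral radius.
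\end{abstract}

\maketitle

\section{Introduction}

A controller that tracks a class of signals in spite of plant perturbations has to contain a model of those signals. In the frequency domain, one fixes a ring $A$ of stable transfer functions and describes the signals by a generator $\Theta$ in its field of fractions. The simplest situation is that one element $\theta\in A$ describes exactly what the controller must contain. This always happens for rational transfer functions \cite{Vid}.

Laakkonen and Quadrat \cite{LQ} developed the single-input single-output theory over an arbitrary integral domain. Their internal model principle and general solvability condition need no hypothesis on the generator. Their minimal internal model and their parametrization of all robustly regulating controllers require a weakly coprime factorization $\Theta=\gamma/\theta$. The multivariable extension \cite{Laa} keeps this requirement. As observed at the end of \cite{LQ}, it is automatically met over $\Hi$, by \cite{Smith}; see also \cite{vR}. However, membership in $\Hi$ guarantees only a finite $L^2$-gain. One often wants more, such as bounded outputs for bounded inputs or a continuous frequency response. We ask for which notions of stability the theory of \cite{LQ} still covers all generators.

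Algebraically, the question is which rings $A$ are greatest common divisor (GCD) domains. Negative results on this property, and on the related property of coherence, are known for particular algebras. They concern the disc algebra \cite{MR,MS1}, the Wiener algebra \cite{MvR}, the Wiener--Laplace algebra \cite{MS2}, and algebras of bounded holomorphic functions continuous on part of the circle \cite{Sas}. In several variables, Amar \cite{Amar} proved that $\Hi(\D^d)$ is not coherent for $d\geq3$. The broadest result we know is Mortini's \cite{Mor}. It gives noncoherence of every uniformly closed algebra between $P(K)$ and $C(K)$, where $K\subset\C^d$ is a compact set whose polynomial hull has no isolated points. The usual method is to multiply a discontinuous function by functions vanishing at the discontinuity. It uses prior knowledge of the algebra, and it does not say what a GCD domain must look like.

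We assume nothing about the norm or the maximal ideals. By a \emph{stability algebra} we mean any complex Banach algebra of holomorphic functions on the polydisc $\D^d$ that contains the stable rational functions. For $d=1$, put
\[
\RR:=\Big\{f\in\Hi(\D)\;\Big|\;\lim_{\D\ni z\to\zeta}f(z)\text{ exists for almost every }\zeta\in\T\Big\},
\]
where the limit is unrestricted. By Lebesgue's criterion, these are the functions of $\Hi$ whose boundary values agree almost everywhere with a Riemann integrable function. Our contributions are the following.
\begin{itemize}
\item Let $A$ be a commutative complex Banach algebra without zero divisors whose norm is not equivalent to the spectral radius. Then some unstable generator has a stable square and a stable cube, and it has no minimal internal model (Theorem~\ref{thm:uniform}).
\item For $d=1$, every generator over $\RR$ has a minimal internal model, and every stability algebra with this property contains $\RR$ (Theorems~\ref{thm:R} and~\ref{thm:main}).
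\item Among the closed stability algebras in $\Hi(\D)$ that satisfy the corona theorem, $\RR$ is also the smallest one over which the controllers always have an affine parametrization with finitely many parameters (Theorem~\ref{thm:finite}). Closedness cannot be dropped (Example~\ref{ex:finite}).
\item For $d\geq2$, every stability algebra has a generator without a minimal internal model (Theorem~\ref{thm:nD}).
\end{itemize}
Thus, within Banach algebras, the theory of \cite{LQ} remains complete if almost everywhere continuity is added to $\Hi$-stability, and no stronger requirement can be added.

Section~\ref{sec:problem} translates the control problem into a question on ideals. Section~\ref{sec:norm} treats general Banach algebras, and Section~\ref{sec:smallest} identifies the smallest algebra. Multidimensional systems are the subject of Section~\ref{sec:nD}. Examples and concluding remarks follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}.

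\section{The problem formulation}\label{sec:problem}

Let $A$ be a commutative unital complex algebra without zero divisors, with field of fractions $Q(A)$. The elements of $A$ are called \emph{stable}. A controller $c\in Q(A)$ \emph{stabilizes} a plant $p\in Q(A)$ if $1-pc\neq0$ and the \emph{sensitivity} $a:=(1-pc)^{-1}$ satisfies $a,\,pa,\,ca\in A$. It \emph{regulates} $p$ with the generator $\Theta\in Q(A)$ if $\Theta a,\,\Theta pa\in A$. It is \emph{robustly regulating} if it stabilizes $p$ and regulates every plant that it stabilizes. By \cite[Lemma 3.1 and Theorem 3.2]{LQ}, this holds if and only if it stabilizes and regulates $p$. We write $\Reg(p,\Theta)$ for the set of these controllers, and call the problem \emph{solvable} if this set is not empty.

A representation $\Theta=\gamma/\theta$ with $\gamma,\theta\in A$ is \emph{weakly coprime} if every $k\in Q(A)$ with $k\gamma,\,k\theta\in A$ is stable. Equivalently, $\theta$ generates the ideal
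\[
\den(\Theta):=\{y\in A\mid y\,\Theta\in A\}.
\]
Every element of $Q(A)$ has such a representation if and only if $A$ is a GCD domain; see \cite{QuaI}.

\begin{definition}\label{def:model}
Let $p\neq0$ and $\Reg(p,\Theta)\neq\emptyset$.
\begin{enumerate}
\item An element $0\neq\theta\in A$ is a \emph{minimal internal model} of $\Theta$ if $\Reg(p,\Theta)=\Reg(p,\theta^{-1})$.
\item The problem has an \emph{affine parametrization with $m$ parameters} if there are $a,b,u_1,\dots,u_m\in Q(A)$ with $a-pb=1$ such that $\Reg(p,\Theta)$ consists of the well-defined fractions
\[
c(q)=\frac{b+q_1u_1+\dots+q_mu_m}{a+p\,(q_1u_1+\dots+q_mu_m)},\qquad q\in A^m .
\]
\end{enumerate}
\end{definition}

The sensitivity of $c(q)$ is the displayed denominator, which is affine in $q$. For a weakly coprime factorization $\Theta=\gamma/\theta$, \cite[Theorem 3.4]{LQ} says that $\theta$ is a minimal internal model, and \cite[Corollary 4.8]{LQ} is an affine parametrization with two parameters. The next lemma is a short computation with fractional ideals in the manner of \cite{QuaYK}. It shows in particular that the first notion does not depend on the plant.

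\begin{lemma}\label{lem:ideals}
Let $p\neq0$, $\Reg(p,\Theta)\neq\emptyset$, $I:=\den(\Theta)$ and $D:=\den(p)$.
\begin{enumerate}
\item $\theta$ is a minimal internal model if and only if $I=\theta A$.
\item An affine parametrization with $m$ parameters exists if and only if $ID^2$ can be generated by $m$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $c_0\in\Reg(p,\Theta)$ with sensitivity $a_0$, and put $b_0:=c_0a_0$. Then $a_0,b_0\in D$ and $a_0-pb_0=1$. Hence $D\,(A+pA)=A$, so $D$ is invertible.

A controller is determined by its sensitivity $a\neq0$, since $ca=(a-1)/p$. It belongs to $\Reg(p,\Theta)$ if and only if $a\,(A+pA)\subset I$ and $(a-1)/p\in A$. This is equivalent to
\begin{equation}\label{eq:sens}
a\in ID,\qquad a-1\in pD .
\end{equation}
The ideals $ID$ and $pD$ are comaximal, so their intersection is $pID^2$. The sensitivities are therefore the nonzero elements of $a_0+pID^2$.

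A nonzero complex vector space is the set of differences of the nonzero elements of any of its cosets. Thus $\Reg(p,\Theta)$ determines $pID^2$, and a parametrization forces $ID^2=u_1A+\dots+u_mA$. Conversely, generators of $ID^2$ give a parametrization with $a=a_0$ and $b=b_0$. This proves (2).

We have $\den(\theta^{-1})=\theta A$. If $\theta$ is a minimal internal model, then $pID^2=p\,\theta D^2$, and cancelling $pD^2$ gives $I=\theta A$. The converse follows from \eqref{eq:sens}.
\end{proof}

For $p=1$ the problem is always solvable, by $c=(a-1)/a$ with $0\neq a\in I$, and $D=A$. This gives the following equivalence.

\begin{corollary}\label{cor:gcd}
The following statements are equivalent.
\begin{enumerate}[i.]
\item $A$ is a GCD domain.
\item Every generator has a minimal internal model.
\item Every solvable problem with $p\neq0$ has an affine parametrization with one parameter.
\end{enumerate}
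\end{corollary}

\begin{definition}
A \emph{stability algebra in $d$ variables} is a complex Banach algebra of holomorphic functions on $\D^d$, with the pointwise operations, that contains every quotient of polynomials whose denominator has no zero on $\overline{\D}{}^d$.
\end{definition}

Continuous-time systems are included through $z=(s-1)/(s+1)$. We denote the spectral radius by $\rho$ and the supremum norm by $\|\cdot\|_\infty$. Point evaluations are characters, so
\[
\|f\|_\infty\leq\rho(f)\leq\|f\|
\]
in a stability algebra. We regard its field of fractions as a field of meromorphic functions.

\section{Minimal internal models and the spectral radius}\label{sec:norm}

In this section, $A$ is any commutative unital complex Banach algebra without zero divisors, normed so that $\|1\|=1$. We begin with two elementary facts.

\begin{lemma}\label{lem:square}
If $\Theta$ has a weakly coprime factorization and $\Theta^2\in A$, then $\Theta\in A$.
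\end{lemma}

\begin{proof}
If $\Theta=\gamma/\theta$ is weakly coprime, then $\Theta\theta=\gamma$ and $\Theta\gamma=\Theta^2\theta$ are stable. Hence so is $\Theta$.
\end{proof}

\begin{lemma}\label{lem:open}
If $\den(\Theta)=\theta_1A+\dots+\theta_mA$, then there is a constant $C$ such that every $y\in\den(\Theta)$ can be written as $\sum_jk_j\theta_j$ with $\|k_j\|\leq C(\|y\|+\|y\Theta\|)$.
\end{lemma}

\begin{proof}
Write $\Theta=f/g$. The set $G:=\{(y,y\Theta)\mid y\in\den(\Theta)\}$ is the kernel of $(y,y')\mapsto fy-gy'$, so it is closed in $A^2$. Apply the open mapping theorem to the bounded surjection $A^m\to G$, $k\mapsto\sum_jk_j(\theta_j,\theta_j\Theta)$.
\end{proof}

We will violate the conclusion of Lemma~\ref{lem:square} with a divergent series whose terms have very small pairwise products. Call a finite set $F\subset A$ \emph{negligible} if
\[
\inf_{\|x\|=1}\Big(\|x^2\|+\sum_{f\in F}\|fx\|\Big)=0 .
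\]
The next lemma adapts the standard construction of joint approximate eigenvalues \cite{SZ}.

\begin{lemma}\label{lem:negligible}
If $F$ is negligible and $h\in A$, then $F\cup\{h-\lambda\}$ is negligible for some $\lambda\in\C$ with $|\lambda|\leq\rho(h)$.
\end{lemma}

\begin{proof}
Consider the Banach algebra $\ell^\infty(A)/c_0(A)$, whose norm is $\limsup_k\|x_k\|$. It contains $A$ as the constant sequences. Since $F$ is negligible, it has an element $\xi$ of norm one with $\xi^2=0$ and $f\xi=0$ for $f\in F$. Let $Y$ be the closure of $A\xi$. Every $\eta\in Y$ satisfies $\eta^2=0$ and $f\eta=0$ for $f\in F$.

Multiplication by $h$ is a bounded operator on $Y\neq\{0\}$, so it has an approximate eigenvalue $\lambda$. Given $\varepsilon>0$, choose $\eta\in Y$ with $\|\eta\|=1$ and $\|(h-\lambda)\eta\|<\varepsilon$. A sequence representing $\eta$ has a term $y$ with $\|y\|>1/2$ and
\[
\|y^2\|+\sum_{f\in F}\|fy\|+\|(h-\lambda)y\|<\varepsilon .
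\]
Normalizing $y$ shows that $F\cup\{h-\lambda\}$ is negligible. In particular $h-\lambda$ is not invertible, so $|\lambda|\leq\rho(h)$.
\end{proof}

We can now prove the first main result. It is in the spirit of Katznelson's characterization of $C(X)$ by square roots of nonnegative functions \cite{Katz}. Here there is no involution, and only square roots that already lie in $Q(A)$ are considered.

\begin{theorem}\label{thm:uniform}
If the norm of $A$ is not equivalent to the spectral radius, then there is $\Theta\in Q(A)$ such that
\[
\Theta\notin A,\qquad \Theta^2\in A,\qquad \Theta^3\in A .
\]
This generator has no weakly coprime factorization and no minimal internal model. In particular, if $A$ is integrally closed or a GCD domain, then its norm is equivalent to $\rho$.
\end{theorem}

\begin{proof}
An inequality $\|x\|^2\leq C\|x^2\|$ for all $x$ gives $\|x\|\leq C\rho(x)$ by iteration. Hence no such inequality holds, and the empty set is negligible.

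We construct $\phi_1,\phi_2,\ldots\in A$ such that each set $\{\phi_1,\dots,\phi_n\}$ is negligible and
\begin{equation}\label{eq:phi}
\tfrac12\leq\|\phi_n\|\leq2,\qquad \|\phi_m\phi_n\|\leq16^{-n}\quad(m\leq n).
\end{equation}
Suppose that $\phi_1,\dots,\phi_{n-1}$ are given, and put $\varepsilon:=16^{-n}/4$. Choose $x$ of norm one with $\|x^2\|\leq\varepsilon^2$ and $\|\phi_mx\|\leq\varepsilon$ for $m<n$. Then $\rho(x)\leq\varepsilon$. By Lemma~\ref{lem:negligible}, there is $|\lambda|\leq\varepsilon$ such that adjoining $\phi_n:=x-\lambda$ keeps the set negligible. We have $\|\phi_m\phi_n\|\leq3\varepsilon$ for $m<n$, and $\|\phi_n^2\|\leq2\varepsilon+2\varepsilon^2\leq4\varepsilon$. This gives \eqref{eq:phi}.

For $t\in\ell^\infty$, put $\Theta_N(t):=\sum_{n\leq N}2^nt_n\phi_n$. By \eqref{eq:phi},
\[
T(t):=\lim_N\phi_1\Theta_N(t)
\]
exists and defines a bounded operator $T:\ell^\infty\to A$. Set $\Theta(t):=T(t)/\phi_1\in Q(A)$.

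Let $j\in\{2,3\}$. In the expansion of $\Theta_N(t)^j$, at most $jn^{j-1}$ terms have largest index $n$. Each of them has norm at most $2\cdot8^n16^{-n}\|t\|_\infty^j$. Thus $\Theta_N(t)^j$ converges to some $w_j\in A$. Since $\phi_1^jw_j=T(t)^j$, we get $\Theta(t)^j=w_j\in A$.

Suppose that $\Theta(t)\in A$ for every $t$. The linear map $t\mapsto\Theta(t)$ has a closed graph, because $T$ is bounded and $\phi_1$ is not a zero divisor. It is therefore bounded. But it sends the $n$th unit vector to $2^n\phi_n$, which has norm at least $2^{n-1}$. This contradiction shows that $\Theta(t)\notin A$ for some $t$. The remaining claims follow from Lemmas~\ref{lem:square} and~\ref{lem:ideals}.
\end{proof}

The relations in Theorem~\ref{thm:uniform} are those of $x$ over $\R[x^2,x^3]$, the ring of \cite[Example 5.1]{LQ}. The theorem shows that this degeneracy occurs in every non-uniform Banach algebra without zero divisors. For stability algebras, we will use uniformity in the following form.

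\begin{lemma}\label{lem:closure}
Let $A$ be a stability algebra whose norm is $\rho$. Let $B$ be a unital subalgebra such that $(f-\lambda)^{-1}\in B$ whenever $f\in B$ and $|\lambda|>\|f\|_\infty$. Then $A$ contains the uniform closure of $B$, and $\|f\|=\|f\|_\infty$ on this closure. In particular, $A$ contains the polydisc algebra $A(\D^d)$ isometrically.
\end{lemma}

\begin{proof}
The hypothesis gives $\rho(f)\leq\|f\|_\infty$ on $B$, so the two norms agree on $B$. A uniformly convergent sequence in $B$ therefore converges in $A$, and the two limits agree pointwise. For the last claim, let $B$ consist of the stable rational functions.
\end{proof}

\section{The smallest stability algebra}\label{sec:smallest}

Now let $d=1$. The algebra $\RR$ is closed in $\Hi$, since a countable union of null sets is null. It is a proper subalgebra, since it contains no Blaschke product whose zeros accumulate at every point of $\T$.

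For a nonempty closed null set $E\subset\T$, let $B_E\subset\RR$ be the algebra of functions in $\Hi$ that extend continuously to $\overline\D\setminus E$. By a theorem of Fatou \cite[Chapter 6]{Hof}, there is $f\in A(\D)$ with $f=1$ on $E$ and $|f|<1$ on $\overline\D\setminus E$. The function $u=u_E:=((1-f)/2)^{1/2}\in A(\D)$ vanishes exactly on $E$, and
\[
|u|\leq1,\qquad |\arg u|\leq\pi/4\quad\text{on }\overline\D\setminus E .
\]
Put $w_n:=u\,(1+u)^{-n-1}$ for $n\geq0$. On $\overline\D\setminus E$ we have
\begin{equation}\label{eq:partition}
|w_n|\leq|u|,\qquad\sum_nw_n=1,\qquad\sum_n|w_n|=\frac{|u|}{|1+u|-1}\leq\sqrt2 ,
\end{equation}
and both series converge uniformly on compact subsets. Hence, for any $g\in\Hi$ and any radii $r_n\in(0,1)$, the function
\begin{equation}\label{eq:tilde}
\tilde g(z):=\sum_nw_n(z)\,g(r_nz)
\end{equation}
belongs to $B_E$. The next lemma is a simple relative of the approximation theorems of Davie, Gamelin and Garnett \cite{DGG}.

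\begin{lemma}\label{lem:approx}
Let $f_1,\dots,f_m\in\RR$ and $\varepsilon>0$. Then $E$ and $(r_n)$ can be chosen so that
\[
\sum_n|w_n(z)|\,|f_j(z)-f_j(r_nz)|\leq\varepsilon\qquad(z\in\D,\ 1\leq j\leq m).
\]
In particular, $\bigcup_EB_E$ is uniformly dense in $\RR$.
\end{lemma}

\begin{proof}
Put $M:=\max_j\|f_j\|_\infty$ and $\delta:=\varepsilon/(2+4M)$. Let $E$ consist of the point $1$ and the points of $\T$ at which some $f_j$ has oscillation at least $\delta$. This is a closed null set.

The set $K_n:=\{z\in\overline\D\mid|u(z)|\geq2^{-n}\delta\}$ is compact and does not meet $E$. By compactness, there is $r_n<1$ such that $|f_j(z)-f_j(r_nz)|\leq\delta$ on $K_n\cap\D$ for every $j$. Outside $K_n$ we have $|w_n|\leq2^{-n}\delta$. By \eqref{eq:partition}, the sum is at most $\sqrt2\,\delta+4M\delta\leq\varepsilon$. In particular $\|f_j-\tilde f_j\|_\infty\leq\varepsilon$.
\end{proof}

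A stability algebra is said to \emph{satisfy the corona theorem} if its elements $f_1,\dots,f_m$ generate the unit ideal whenever $\inf_\D\sum_j|f_j|>0$.

We first show that $\RR$ is large enough. The proof modifies the construction of greatest common divisors in $\Hi$ \cite{vR,Smith}. That construction takes the outer function of modulus $|f|+|g|$. We round the modulus to a step function, which keeps the outer function in $\RR$.

\begin{theorem}\label{thm:R}
The algebra $\RR$ is a GCD domain and satisfies the corona theorem.
\end{theorem}

\begin{proof}
Let $\Theta=f/g$ with nonzero $f,g\in\RR$, and put $w:=\log(|f|+|g|)$. At almost every $\zeta\in\T$, both functions have limits and the limit of $f$ is nonzero. Such a point is the centre of an open disc $V$ such that, on $V\cap\D$, the function $|f|$ is bounded away from zero and $w$ varies by at most $1$. Countably many of these discs cover almost all of $\T$. Removing overlaps and endpoints gives disjoint open arcs $\Gamma_k$, each contained in one of the discs, whose union has full measure.

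Choose $w_0$ constant on each $\Gamma_k$ with $|w-w_0|\leq1$ almost everywhere on $\T$. Then $w_0$ is integrable. The outer function $O$ with $\log|O|=w_0$ extends analytically, without zeros, across each $\Gamma_k$.

Let $U$ be the greatest common divisor of the inner factors of $f$ and $g$. Since $|U|\geq|f|/\|f\|_\infty$, it is bounded away from zero near each point of $\Gamma_k$. So it too extends analytically, without zeros, across $\Gamma_k$ \cite[Section II.6]{Gar}. The functions
\[
\gamma:=\frac{f}{UO},\qquad\theta:=\frac{g}{UO}
\]
lie in the Smirnov class and satisfy $e^{-1}\leq|\gamma|+|\theta|\leq e$ almost everywhere on $\T$. They are therefore bounded, and they belong to $\RR$.

Let $0\neq k\in Q(\RR)$ satisfy $k\gamma,\,k\theta\in\RR$. Write $k$ as an outer function times a quotient of relatively prime inner functions. The inner denominator divides the inner factors of both $\gamma$ and $\theta$, so it is constant. Thus $k$ is in the Smirnov class. Since $|k|\leq e\,(|k\gamma|+|k\theta|)$ on $\T$, we get $k\in\Hi$. Finally, $k=(k\theta)/\theta$ has a limit at almost every boundary point, so $k\in\RR$. Hence $\gamma/\theta$ is weakly coprime.

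For the second claim, let $f_j\in\RR$ and $\inf_\D\sum_j|f_j|>0$. Carleson's theorem \cite[Chapter VIII]{Gar} gives $g_j\in\Hi$ with $\sum_jg_jf_j=1$. Apply Lemma~\ref{lem:approx} with $\varepsilon\sum_j\|g_j\|_\infty<1$, and define $\tilde g_j\in\RR$ by \eqref{eq:tilde}. Then
\[
\sum_j\tilde g_j(z)f_j(z)-1=\sum_j\sum_nw_n(z)\,g_j(r_nz)\,\big(f_j(z)-f_j(r_nz)\big)
\]
has supremum norm less than one. So $\sum_j\tilde g_jf_j$ is invertible in $\RR$.
\end{proof}

For the lower bound, we will have to invert an element of $A$ that is bounded away from zero on $\D$. This is not automatic, because the maximal ideals of $A$ are unknown. We will obtain the inverse by differentiating a family of square roots, using the following theorem of Grosse-Erdmann.

\begin{theorem}[{\cite[Theorem 3.1]{AN}}]\label{thm:AN}
Let $X$ be a complex Banach space, let $\Omega\subset\C$ be open, and let $v:\Omega\to X$ be locally bounded. If $\ell\circ v$ is holomorphic for all $\ell$ in a subspace of $X^*$ that separates the points of $X$, then $v$ is holomorphic.
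\end{theorem}

\begin{theorem}\label{thm:main}
Let $A$ be a stability algebra in one variable over which every generator has a minimal internal model. Then $\RR\subset A$, and the norm of $A$ is equivalent to the supremum norm on $\RR$. Consequently, $\RR$ is the smallest such algebra.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:gcd} and Theorem~\ref{thm:uniform}, we may take $\rho$ as the norm of $A$. By Lemma~\ref{lem:closure}, $A$ contains $A(\D)$ isometrically. It suffices to prove that $B_E\subset A$ for every $E$. Indeed, Lemma~\ref{lem:closure} then applies to the algebra $\bigcup_EB_E$, whose closure is $\RR$ by Lemma~\ref{lem:approx}.

Fix $\phi\in B_E$ and put $u:=u_E$. For each $n\geq1$, the functions $u^{1/n}$ and $u^{1/n}\phi$ belong to $A(\D)$, with norms at most $1$ and $\|\phi\|_\infty$. Hence $\phi\in Q(A)$ and $u^{1/n}\in\den(\phi)$. Let $\theta$ generate $\den(\phi)$. Lemma~\ref{lem:open} gives a constant $C$, independent of $n$, and elements $k_n\in A$ with
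\begin{equation}\label{eq:roots}
u^{1/n}=k_n\theta,\qquad\|k_n\|\leq C .
\end{equation}
Evaluating at $z\in\D$ and letting $n\to\infty$, we get $|\theta|\geq1/C$ on $\D$. Raising \eqref{eq:roots} to the $n$th power, we get
\begin{equation}\label{eq:powers}
u\,\theta^{-n}=k_n^n\in A,\qquad\|u\,\theta^{-n}\|\leq C^n .
\end{equation}

For $|\lambda|<C^{-2}$, define a holomorphic function on $\D$ by
\[
v_\lambda:=\theta\sum_{n\geq0}\binom{1/2}{n}(-\lambda)^n\,\theta^{-2n}.
\]
The series converges uniformly, and $v_\lambda^2=\theta^2-\lambda$. By \eqref{eq:powers}, the series multiplied by $u$ converges in $A$. Thus $uv_\lambda\in A$, so $v_\lambda\in Q(A)$. Its square is stable, and Lemma~\ref{lem:square} gives $v_\lambda\in A$. Since the norm is $\rho$,
\[
\|v_\lambda\|^2=\|\theta^2-\lambda\|\leq\|\theta\|^2+C^{-2}.
\]

For every $z\in\D$, the function $\lambda\mapsto v_\lambda(z)$ is holomorphic, and point evaluations separate the elements of $A$. By Theorem~\ref{thm:AN}, $\lambda\mapsto v_\lambda$ is a holomorphic map into $A$. Let $v'\in A$ be its derivative at $0$. Differentiating $v_\lambda^2=\theta^2-\lambda$ and using $v_0=\theta$, we obtain
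\[
2\,\theta\,v'=-1 .
\]
So $\theta$ is invertible in $A$, and $\phi=(\phi\theta)\,\theta^{-1}\in A$.

The last statement now follows from Theorem~\ref{thm:R}.
\end{proof}

One might give up the minimal internal model and ask only for an extension of \cite[Corollary 4.8]{LQ} with more parameters. For closed algebras satisfying the corona theorem, the bound does not change.

\begin{theorem}\label{thm:finite}
Let $A$ be a stability algebra in one variable that is closed in $\Hi$ and satisfies the corona theorem. If $\RR\not\subset A$, then there is a generator $\Theta$ for which $\Reg(1,\Theta)$ is nonempty and has no affine parametrization with finitely many parameters. Over $\RR$, one parameter suffices for every solvable problem with $p\neq0$.
\end{theorem}

\begin{proof}
We use the supremum norm on $A$. By Lemma~\ref{lem:approx}, there are $E$ and $\Theta\in B_E\setminus A$. As above, $\Theta\in Q(A)$ and $u^{1/n}\in\den(\Theta)$, with $u^{1/n}$ and $u^{1/n}\Theta$ bounded independently of $n$.

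If a finite parametrization existed, then $\den(\Theta)=\theta_1A+\dots+\theta_mA$ by Lemma~\ref{lem:ideals}. Lemma~\ref{lem:open} would give $|u^{1/n}|\leq C\sum_j|\theta_j|$ on $\D$ for all $n$, and hence $\sum_j|\theta_j|\geq1/C$. By the corona theorem, $1\in\den(\Theta)$, which contradicts $\Theta\notin A$. The last claim follows from Theorem~\ref{thm:R} and Corollary~\ref{cor:gcd}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds for real Banach algebras $A$ of functions with real Taylor coefficients that contain the real stable rational functions. The smallest algebra is then the set of real elements of $\RR$.

Indeed, suppose that $A$ is a GCD domain, hence integrally closed, and put $A_\C:=A+iA$. If $\Theta_1,\Theta_2\in Q(A)$ and $(\Theta_1+i\Theta_2)^2\in A_\C$, then $\Theta_1\pm i\Theta_2$ are integral over $A$, so $\Theta_1,\Theta_2\in A$. Thus $A_\C$ contains every fraction whose square it contains. Moreover, a real fraction has a principal ideal of denominators over $A_\C$. These two facts are all that the proof of Theorem~\ref{thm:main} needs for real $\phi$, and the real elements span $B_E$ when $E$ is symmetric. Conversely, for real $f$ and $g$, the proof of Theorem~\ref{thm:R} gives real factors if $w_0$ is replaced by its even part and $U$ is taken real.
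\end{remark}

\section{Multidimensional systems}\label{sec:nD}

In several variables, the stable rational functions form a unique factorization domain, so every rational generator has a minimal internal model over that ring. We show that this property is lost in every Banach algebra of holomorphic functions that contains it.

\begin{theorem}\label{thm:nD}
Every stability algebra $A$ in $d\geq2$ variables has a generator without a minimal internal model. If the norm of $A$ is equivalent to the spectral radius, one such generator is
\[
\Theta=\frac{z_1-z_2}{(1-z_1)^2}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:uniform}, we may assume that the norm is $\rho$. Then it equals the supremum norm on polynomials, by Lemma~\ref{lem:closure}. Put $f:=z_1-z_2$ and $g:=(1-z_1)^2$, and suppose that $\Theta=\gamma/\theta$ is weakly coprime. Then
\[
g=h\theta,\qquad f=h\gamma
\]
for some $h\in A$, and $h$ has no zeros in $\D^d$. When evaluating functions below, we set $z_3=\dots=z_d=0$.

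We first bound $\theta_0(z):=\theta(z,z)$ from below. Fix $\zeta\in\T\setminus\{1\}$ and put $\pi:=(1+\bar\zeta z_1)(1+\bar\zeta z_2)/4$. We have $g\pi^n\in\den(\Theta)$, so Lemma~\ref{lem:open} gives
\[
|g\pi^n|\leq C\,\big(\|g\pi^n\|_\infty+\|f\pi^n\|_\infty\big)\,|\theta|\quad\text{on }\D^d,
\]
where $C$ does not depend on $n$ or $\zeta$. Since $\pi$ peaks at $(\zeta,\zeta)$, the two norms tend to $|1-\zeta|^2$ and $0$ as $n\to\infty$. Evaluate at $(r\zeta,r\zeta)$, let $r\to1$, and then let $n\to\infty$. This gives $\liminf_{r\to1}|\theta_0(r\zeta)|\geq1/C$.

The function $\theta_0$ divides $(1-z)^2$ in $\Hi(\D)$, so it is outer. Therefore $|\theta_0|\geq1/C$ on $\D$, and
\begin{equation}\label{eq:diag}
|h(r,r)|\leq C(1-r)^2,\qquad0<r<1 .
\end{equation}

The function $H(w):=\log\big(\|h\|_\infty/|h(r,w)|\big)$ is nonnegative and harmonic on the disc $|w-r|<1-r$. At $w_r:=r+(1-r)/4$, the identity $f=h\gamma$ gives $|h(r,w_r)|\geq(1-r)/(4\|\gamma\|_\infty)$. Harnack's inequality gives $H(r)\leq\frac53H(w_r)$. Together with \eqref{eq:diag}, this yields
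\[
2\log\frac1{1-r}\leq\frac53\log\frac1{1-r}+O(1)\qquad(r\to1),
\]
which is impossible.
\end{proof}

\section{Examples}\label{sec:examples}

The first example applies the lower bound to familiar notions of stability. The second shows that a finite parametrization alone does not imply it.

\begin{example}
For each $\zeta\in\T$, the function $\exp\frac{z+\zeta}{z-\zeta}$ belongs to $\RR$ and is discontinuous at $\zeta$. By Theorem~\ref{thm:main}, any stability algebra in one variable whose elements are all continuous at one fixed frequency has a generator without a minimal internal model. This recovers the known failure of the GCD property for the disc algebra and the Wiener algebras.

The results also apply to algebras with discontinuous elements. For $1\leq r<\infty$, let $A_r$ consist of the transfer functions of the bounded causal time-invariant operators on $L^r(\R)$, with the operator norm. Suppose that this norm is equivalent to the spectral radius. By Lemma~\ref{lem:closure}, convolution with $k\in L^1(0,\infty)$ then has norm at most $C\|\hat k\|_\infty$. By translation and approximation, every bounded measurable function would be a Fourier multiplier of $L^r(\R)$. This is true only for $r=2$. Thus, for each $r\neq2$, Theorem~\ref{thm:uniform} gives a generator of infinite $L^r$-gain whose square and cube have finite gain. Among the algebras $A_r$, only $A_2=\Hi$ provides minimal internal models for all generators.\hfill$\blacksquare$
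\end{example}

\begin{example}\label{ex:finite}
On the right half-plane, let
\[
A:=\Big\{f\in\Hi\;\Big|\;\sup_{n\geq0}4^n|f'(2^n)|<\infty\Big\},
\]
normed by the sum of $\|f\|_\infty$ and this supremum. It contains the proper stable rational functions, so it is a stability algebra. The function $(s+1)^{-1/2}\in\RR$ is not in $A$, although its square and cube are. We show that $A$ nevertheless satisfies the corona theorem, and that eight parameters suffice for every solvable problem with $p\neq0$.

Let $B$ be the Blaschke product of the interpolating sequence $(2^n)$, and put $j_nf:=(f(2^n),2^nf'(2^n))$. Apply Carleson's interpolation theorem \cite[Chapter VII]{Gar} to the two coefficients of $f_0+Bf_1$. It shows that $f\mapsto(j_nf)_n$ maps $\Hi$ onto $\ell^\infty(\C^2)$, and the kernel is $B^2\Hi\subset A$.

Given $f\in\Hi$, choose $g\in\Hi$ with $j_ng=(f'(2^n)/B'(2^n),0)$. Then $g$ and $f-Bg$ belong to $A$. Hence $\Hi=A+BA$ is integral over $A$. Every maximal ideal of $A$ is thus contained in one of $\Hi$, and $A$ inherits the corona theorem.

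Let $\Theta=\gamma/\theta$ be weakly coprime over $\Hi$. Over $A$, we have $\den(\Theta)=\theta L$, where $L:=\{k\in\Hi\mid k\gamma,\,k\theta\in A\}$. The formula
\[
N_n(j_nk)^2:=|j_nk|^2+16^n|(k\gamma)'(2^n)|^2+16^n|(k\theta)'(2^n)|^2
\]
defines a Hermitian norm $N_n$ on $\C^2$. A function $k\in\Hi$ lies in $L$ exactly when $\sup_nN_n(j_nk)<\infty$. Choose $k_1,k_2\in L$ such that $j_nk_1,\,j_nk_2$ form an $N_n$-orthonormal basis for every $n$.

For $k\in L$, the coordinates $\alpha_{n,1},\alpha_{n,2}$ of $j_nk$ in these bases are bounded. Take $a_i\in A$ with $j_na_i=(\alpha_{n,i},0)$. Then
\[
k-a_1k_1-a_2k_2\in B^2\Hi=B^2A+B^3A .
\]
So $k_1,k_2,B^2,B^3$ generate $L$.

In the notation of the proof of Lemma~\ref{lem:ideals}, the elements $a_0,b_0$ generate $D$, since $y=y\,a_0-(yp)\,b_0$. Also $a_0b_0=b_0\,a_0^2-(pa_0)\,b_0^2$, so $a_0^2,b_0^2$ generate $D^2$. Hence $ID^2$ has eight generators. Thus closedness cannot be omitted from Theorem~\ref{thm:finite}.\hfill$\blacksquare$
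\end{example}

\section{Concluding Remarks}\label{sec:conclusions}

Weak coprimeness is exactly the condition under which a generator has a minimal internal model. Requiring it for all generators forces a stability algebra in one variable to contain every function of $\Hi$ that is continuous at almost every frequency, and this bound is attained. In two or more variables, no stability algebra meets the requirement.

The proofs use completeness throughout. They do not apply to rings that are not Banach algebras, such as the Callier--Desoer algebra or the ring $\mathbf P$ mentioned in \cite{LQ}. We have not classified the GCD domains between $\RR$ and $\Hi$, and we do not know whether the corona hypothesis is needed in Theorem~\ref{thm:finite}.

\begin{thebibliography}{99}

\bibitem{Amar} E.~Amar, Non coh\'erence de certains anneaux de fonctions holomorphes, \emph{Illinois J. Math.} 25 (1981), 68--73.

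\bibitem{AN} W.~Arendt and N.~Nikolski, Vector-valued holomorphic functions revisited, \emph{Math. Z.} 234 (2000), 777--805.

\bibitem{DGG} A.~M. Davie, T.~W. Gamelin and J.~Garnett, Distance estimates and pointwise bounded density, \emph{Trans. Amer. Math. Soc.} 175 (1973), 37--68.

\bibitem{Gar} J.~B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.

\bibitem{Hof} K.~Hoffman, \emph{Banach Spaces of Analytic Functions}, Prentice-Hall, 1962.

\bibitem{Katz} Y.~Katznelson, Sur les alg\`ebres dont les \'el\'ements non n\'egatifs admettent des racines carr\'ees, \emph{Ann. Sci. \'Ecole Norm. Sup.} 77 (1960), 167--174.

\bibitem{Laa} P.~Laakkonen, A fractional representation approach to the robust regulation problem for multi-input multi-output systems, \emph{Internat. J. Robust Nonlinear Control} (2022), doi:10.1002/rnc.6246; arXiv:2005.11125.

\bibitem{LQ} P.~Laakkonen and A.~Quadrat, A fractional representation approach to the robust regulation problem for SISO systems, arXiv:1703.01803 (2017).

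\bibitem{MR} W.~S. McVoy and L.~A. Rubel, Coherence of some rings of functions, \emph{J. Funct. Anal.} 21 (1976), 76--87.

\bibitem{Mor} R.~Mortini, Noncoherent uniform algebras in $\C^n$, arXiv:1606.05568 (2016).

\bibitem{MvR} R.~Mortini and M.~von Renteln, Ideals in the Wiener algebra $W^+$, \emph{J. Austral. Math. Soc. Ser. A} 46 (1989), 220--228.

\bibitem{MS1} R.~Mortini and A.~Sasane, Ideals of denominators in the disk-algebra, \emph{Bull. London Math. Soc.} 41 (2009).

\bibitem{MS2} R.~Mortini and A.~Sasane, Some algebraic properties of the Wiener--Laplace algebra, \emph{J. Appl. Anal.} 16 (2010).

\bibitem{QuaI} A.~Quadrat, The fractional representation approach to synthesis problems: an algebraic analysis viewpoint. Part I: (Weakly) doubly coprime factorizations, \emph{SIAM J. Control Optim.} 42 (2003), 266--299.

\bibitem{QuaYK} A.~Quadrat, On a generalization of the Youla--Ku\v{c}era parametrization. Part I: The fractional ideal approach to SISO systems, \emph{Systems Control Lett.} 50 (2003), 135--148.

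\bibitem{vR} M.~von Renteln, Hauptideale und \"aussere Funktionen im Ring $H^\infty$, \emph{Arch. Math.} 28 (1977), 519--524.

\bibitem{Sas} A.~Sasane, Noncoherence of some rings of functions, \emph{Proc. Amer. Math. Soc.} 135 (2007).

\bibitem{SZ} Z.~S{\l}odkowski and W.~\.Zelazko, On joint spectra of commuting families of operators, \emph{Studia Math.} 50 (1974), 127--148.

\bibitem{Smith} M.~C. Smith, On stabilization and the existence of coprime factorizations, \emph{IEEE Trans. Automat. Control} 34 (1989), 1005--1007.

\bibitem{Vid} M.~Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}, MIT Press, 1985.

\end{thebibliography}

\end{document}
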